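# Under a Demand Margin Condition, the Gain of the ℓ₀-Constrained Newsvendor Has an Exact Approximation Threshold, Which Greedy Misses by a Factor of Order d

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy heuristic of Yuan and Wang selects $d$ features for a ridge-regularised linear newsvendor rule. A recent counterexample to it has two demands tied at the critical quantile. We determine what can be guaranteed when the demands are spread out at that quantile. We assume bounded features and a margin condition on the marginal empirical distribution of demand, and summarise both, together with the ridge parameter, in one number $\kappa$. Performance is measured by the gain, the decrease of the objective relative to using no features. Every greedy run attains at least $(2+\sqrt{\kappa d})^{-2}$ times the optimal gain. For even $d$ its worst-case ratio is at most $1/(\kappa d)$, so the guarantee is asymptotically exact as $\kappa d\to\infty$. In contrast, for every fixed $\varepsilon>0$ a deterministic polynomial-time algorithm with the same budget attains the ratio $\alpha(\kappa)-\varepsilon$, where
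$$\alpha(\kappa)=1+\kappa/2-\sqrt{\kappa+\kappa^2/4}.$$
For every rational $\kappa>0$ the ratio $\alpha(\kappa)+\varepsilon$ is NP-hard to attain, even with unit costs and demand uniform on a grid.

## 1. Introduction

### 1.1. The problem and the margin condition

Fix samples $(x_i,y_i)\in\mathbb R^D\times\mathbb R$, $i=1,\dots,n$, costs $b,h>0$, a ridge parameter $\gamma>0$ and a budget $1\le d\le D$. Let $(X,Y)$ be a uniformly chosen sample, and put $\rho(r)=b\,r_++h\,(-r)_+$. Yuan and Wang [1] minimise

$$G(S)=\min\Big\{\mathbb E\,\rho(Y-\omega^\top X-c)+\tfrac1{2\gamma}\|\omega\|_2^2:\ \operatorname{supp}\omega\subseteq S,\ c\in\mathbb R\Big\}$$

over supports with $|S|\le d$. Their greedy heuristic starts from the empty support and, $d$ times, adds a feature that makes $G$ smallest. We write $S_{\rm gr}$ for the output of any such run, and

$$f(S)=G(\emptyset)-G(S),\qquad f^*=\max_{|S|\le d}f(S)$$

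for the gain and the optimal gain.

The paper [2] shows that the loss ratio of this heuristic is unbounded and that its gain ratio can be below $1-1/e$. It asks whether the infimum of the gain ratio is zero, and whether the dual problem yields a positive guarantee on some class of instances.

The example of [2] has demands $(2,0,0,-2)$. Its two useful features are individually worthless because of the two samples tied at the median. This suggests measuring how far an instance is from such a tie.

**Definition 1.1.** An instance is *$\kappa$-regular* if there are a minimiser $q$ of $c\mapsto\mathbb E\rho(Y-c)$, a vector $\bar x$, and $p,R>0$ with $\gamma(b+h)pR^2\le\kappa$, such that:

- (M1) $\Pr(0<Y-q\le t)\le pt$ and $\Pr(0<q-Y\le t)\le pt$ for all $t>0$;
- (M2) $\|x_i-\bar x\|_\infty\le R$ for all $i$;
- (M3) $x_i=\bar x$ whenever $y_i=q$.

Condition (M3) is void if no demand equals $q$. If exactly one does, we can take $\bar x$ to be its feature vector. So every instance with distinct demands is $\kappa$-regular for some finite $\kappa$, whereas the example of [2] violates (M3).

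The margin condition (M1) involves the demands alone. The features may be collinear, and they may determine the demand exactly. For bounded features and independent demands with a bounded density, the definition holds with high probability with $\kappa$ independent of $n$, $D$ and $d$ (Remark 2.5).

### 1.2. Why the known guarantees do not apply

Das and Kempe [3] bound the greedy gain by means of the submodularity ratio. Elenberg, Khanna, Dimakis and Negahban [4] bound that ratio for smooth, strongly convex objectives. As [2] explains, the empirical newsvendor objective is not smooth. The population objective is smooth if the *conditional* density of demand given the features is bounded, and [4] then gives a greedy guarantee independent of $d$. A marginal condition gives no smoothness, since after one fitting step many residuals may sit exactly at the kink.

A second line of work rounds the perspective relaxation [1, 5, 6]. The guarantee for the newsvendor in [1] has an additive error, requires sufficiently strong regularisation, and allows the budget to be exceeded. Askari, d'Aspremont and El Ghaoui [7] exceed the budget by about the rank of the design. For the squared loss and rank $r\le d$, Yi and Li [8] keep the budget and obtain the loss ratio $d/(d-r+1)$. None of these bounds the gain ratio of the newsvendor for general designs.

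On the negative side, [1] proves that exact optimisation is NP-hard. For sparse least squares, Foster, Karloff and Thaler [9] prove bicriteria hardness. Lin, Mirrokni and Woodruff [10] prove a condition-number barrier under a randomised form of the Small-Set Expansion Hypothesis. Their reduction, like ours, rewards a support on which the features cancel. We know of no earlier approximation threshold for the newsvendor problem.

### 1.3. Results

Let $\alpha(\kappa)$ be the root in $(0,1)$ of

$$(1-\alpha)^2=\kappa\alpha. \tag{1}$$

This is the number in the abstract. It satisfies $\frac1{2+\kappa}<\alpha(\kappa)<\frac1{1+\kappa}$; for example, $\alpha(1)=(3-\sqrt5)/2$.

**(A)** On every $\kappa$-regular instance, every greedy run has $f(S_{\rm gr})\ge f^*/(2+\sqrt{\kappa d})^2$ (Theorem 4.1).

**(B)** For every $\kappa,\varepsilon>0$ and every even $d$, there is a $\kappa$-regular instance on which every greedy run has $f(S_{\rm gr})\le(1+\varepsilon)f^*/(\kappa d)$. For $2\le k\le d/2$, looking ahead or exchanging $k$ features at a time leaves the worst-case ratio at most $8k/(\kappa d)$ (Theorem 4.2).

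**(C)** For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm returns at most $d$ features with gain at least $(\alpha(\kappa)-\varepsilon)f^*$ on every $\kappa$-regular instance (Theorem 4.4).

**(D)** For every rational $\kappa>0$ and every $\varepsilon>0$, no polynomial-time algorithm attains the ratio $\alpha(\kappa)+\varepsilon$ on all $\kappa$-regular instances, unless P = NP (Theorem 4.5).

Statements (A) and (C) hold for all costs. The instances in (B) and (D) have $b=h=1$ and demand uniform on a grid. Statement (A) is a guarantee from the dual of the kind asked for in [2], and (B) shows that the infimum of the gain ratio is zero, already for $d=2$.

Equation (1) comes from a trade-off. Rounding a fractional support adds noise to the order quantity. Shrinking the rounded policy by a factor $t$ leaves the fraction $1-t$ of the original demand in each residual, and by (M1) this fraction absorbs the noise. At $t=\alpha(\kappa)$ the ridge cost saved by shrinking pays for the noise. In the hard instances the optimal policy reproduces the demand exactly near the quantile, and this makes the trade-off tight.

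### 1.4. What remains open

All four results concern the gain, not the loss ratio. The running time in (C) is polynomial with an exponent that depends on $\varepsilon$, and we do not make this exponent explicit. The greedy ratio is determined only asymptotically. Section 5 lists the resulting questions.

## 2. Preliminaries

### 2.1. Normalisation and the dual

Put $\beta=b+h$. Replacing $y_i$ by $y_i-q$, $x_i$ by $(x_i-\bar x)/R$ and $\gamma$ by $\gamma R^2$ does not change $G$. After increasing $p$ if necessary, we may therefore assume that a $\kappa$-regular instance has

$$q=0,\qquad \|X\|_\infty\le1,\qquad X=0\text{ whenever }Y=0,\qquad \kappa=\gamma\beta p.$$

The *saving* of a policy is the concave function

$$U(\omega,c)=\mathbb E\rho(Y)-\mathbb E\rho(Y-\omega^\top X-c).$$

Thus $U(0,0)=0$, and $f(S)$ is the maximum of $U(\omega,c)-\|\omega\|_2^2/(2\gamma)$ over policies supported on $S$.

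Let $\mathcal Z$ be the set of functions $z$ of the sample with $-h\le z\le b$ and $\mathbb Ez=0$. For $z\in\mathcal Z$ put

$$a(z)=\mathbb E[\rho(Y)-zY],\qquad g_j(z)=\mathbb E[zX_j].$$

**Lemma 2.1** (duality). *For $z\in\mathcal Z$ we have $a(z)\ge0$ and $U(\omega,c)\le a(z)+\sum_j\omega_jg_j(z)$. Moreover,*

$$f(S)=\min_{z\in\mathcal Z}\Big\{a(z)+\frac\gamma2\sum_{j\in S}g_j(z)^2\Big\}. \tag{2}$$

*Proof.* Both inequalities follow from $\rho(r)\ge zr$. Formula (2) is the minimax reformulation of [1], recalled as display (3) of [2], with $z$ replaced by $-z$. It is strong duality for a convex quadratic programme. □

### 2.2. Consequences of the margin condition

In the next two lemmas the instance is $\kappa$-regular and normalised.

**Lemma 2.2** (crossing the kink).

1. *If $y\ne0$ and $\sigma=\operatorname{sgn}y$, then $\rho(y-u)=\rho(y)-\rho'(y)u+\beta(\sigma u-|y|)_+$.*
2. *If $\psi\ge0$ is non-increasing on $(0,\infty)$ and $\sigma=\pm1$, then $\mathbb E[\psi(|Y|);\,\sigma Y>0]\le p\int_0^\infty\psi$.*
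3. *For each $\omega$, some optimal intercept satisfies $|c|\le\|\omega\|_1$.*

*Proof.* For (1), the slope of $\rho$ jumps by $\beta$ at zero and is constant elsewhere. For (2), apply (M1) to each level set of $\psi$ and integrate.

For (3), let $c\ge\|\omega\|_1$, so that $\omega^\top X+c\ge0$. By convexity of $\rho$, the right derivative in $c$ of $\mathbb E\rho(Y-\omega^\top X-c)$ is at least the right derivative of $\mathbb E\rho(Y-c)$ at zero. The latter is non-negative. The case $c\le-\|\omega\|_1$ is symmetric. □

The next lemma samples a single feature, in the manner of Maurey [11], and shrinks it.

**Lemma 2.3** (one feature). *Let $\Lambda=\|\omega\|_1>0$, $|c|\le\Lambda$ and $\lambda>1$. Choose $J=j$ with probability $|\omega_j|/\Lambda$. Let $\omega^J$ have the entry $\Lambda\operatorname{sgn}\omega_J$ in position $J$ and zeros elsewhere. Then*

$$\lambda\,\mathbb E_J\,U(\omega^J/\lambda,\,c/\lambda)\ \ge\ U(\omega,c)-\frac{\beta p\Lambda^2}{2(\lambda-1)}.$$

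*Proof.* Fix a sample $(x,y)$. Put $u=\omega^\top x+c$ and $u_J=(\omega^J)^\top x+c$, so that $\mathbb E_Ju_J=u$. If $y=0$, then $x=0$, and the sample contributes $-\rho(-c)$ both to the left side and to $U(\omega,c)$.

Otherwise let $\sigma=\operatorname{sgn}y$. By Lemma 2.2(1), its contribution to $U(\omega,c)$ exceeds its contribution to the left side by

$$\beta\big[\mathbb E_J(\sigma u_J-\lambda|y|)_+-(\sigma u-|y|)_+\big]. \tag{3}$$

Put $\Lambda_\pm=\Lambda\pm\sigma c\ge0$. Then $\sigma u_J\in[-\Lambda_-,\Lambda_+]$. On this interval the function $v\mapsto(v-\lambda|y|)_+$ lies below its chord $\theta(v+\Lambda_-)$, where $\theta=(\Lambda_+-\lambda|y|)_+/(2\Lambda)\le1$. Hence

$$\mathbb E_J(\sigma u_J-\lambda|y|)_+\le\theta(\sigma u+\Lambda_-)\le(\sigma u-|y|)_++\theta(|y|+\Lambda_-).$$

If $\theta>0$, then $|y|\le\Lambda_+/\lambda$. So (3) is at most $\beta(\Lambda_+-\lambda|y|)_+(\Lambda_-+\Lambda_+/\lambda)/(2\Lambda)$. By Lemma 2.2(2), the total excess is at most

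$$\beta p\sum_{\sigma=\pm1}\frac{\Lambda_+^2(\Lambda_-+\Lambda_+/\lambda)}{4\lambda\Lambda}=\beta p\Big[\frac{\Lambda^2-c^2}{2\lambda}+\frac{\Lambda^2+3c^2}{2\lambda^2}\Big].$$

The bracket is affine in $c^2$. At $c=0$ it equals $\Lambda^2(\lambda+1)/(2\lambda^2)$, and at $c^2=\Lambda^2$ it equals $2\Lambda^2/\lambda^2$. Both values are at most $\Lambda^2/(2(\lambda-1))$. □

### 2.3. Rounding noise

Different samples receive different rounding noise, and the noise may depend on the demand. We therefore need one bound that holds for all of them.

**Lemma 2.4** (a common envelope). *For every $\delta>0$ there are an integer $k\ge4$ and a non-increasing $\psi\ge0$ with $\int_0^\infty\psi\le(1+\delta)/4$ that have the following property. Let $e$ be a finite sum of $k$-wise independent centred random variables, each bounded in absolute value by $1/k$, with $\operatorname{Var}e\le1$. Then $\mathbb E(e-y)_+\le\psi(y)$ for all $y>0$.*

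*Proof.* Any such sum has $\mathbb Ee^4\le3+k^{-2}\le4$, so $\mathbb E(e-y)_+\le4/y^3$. Let $\mathcal N$ be standard normal. We claim that for each $\theta>0$ some $k$ guarantees

$$\mathbb E(e-y)_+\le\mathbb E(\mathcal N-y)_++\theta\qquad\text{for all }y>0.$$

Otherwise there is a counterexample $(e^{(k)},y_k)$ for each $k$, and necessarily $y_k\le(4/\theta)^{1/3}$. Pass to a subsequence along which $y_k\to y$ and $\operatorname{Var}e^{(k)}\to v\le1$.

For $3\le r\le k$, the $r$th cumulant of $e^{(k)}$ equals that of the corresponding independent sum, and is therefore $O_r(k^{2-r})$. So all moments converge to those of $\sqrt v\,\mathcal N$, and $e^{(k)}$ converges to $\sqrt v\,\mathcal N$ in distribution. By uniform integrability and Jensen's inequality,

$$\mathbb E(e^{(k)}-y_k)_+\to\mathbb E(\sqrt v\,\mathcal N-y)_+\le\mathbb E(\mathcal N-y)_+,$$

which is a contradiction.

Now take $\psi(y)=\mathbb E(\mathcal N-y)_++\min\{\theta,4/y^3\}$. The first term integrates to $\frac12\mathbb E(\mathcal N_+)^2=\frac14$. The integral of the second tends to zero with $\theta$. □

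**Remark 2.5** (random demand). Suppose the demands are independent draws from a density bounded by $p_0$, and $|x_{ij}|\le R_0$. The features may depend on the demands in any way. Take for $q$ the order statistic $y_{(i_0)}$, where $i_0=\lceil nb/\beta\rceil$.

Let $V_{(i)}$ be the image of $y_{(i)}$ under the distribution function. Then $y_{(i_0+i)}-q\ge(V_{(i_0+i)}-V_{(i_0)})/p_0$. Uniform spacings are exchangeable, so the differences $V_{(i_0+i)}-V_{(i_0)}$ have the joint law of the $V_{(i)}$, $i\le n-i_0$. Daniels' theorem [12] states that $\Pr(V_{(i)}\ge\theta i/n\text{ for all }i)=1-\theta$ for $0<\theta<1$.

Apply this on both sides of $q$ with $\theta=\delta/2$, and take $R=2R_0$. With probability at least $1-\delta$, the instance is $\kappa$-regular for $\kappa=8\gamma\beta p_0R_0^2/\delta$.

### 2.4. Greedy runs and wider searches

A *$k$-step search* starts at $S_0=\emptyset$. At each step it prescribes a size at most $d$, a subset of $S_i$ to be kept, and a bound $k_i\le k$ on $|S\setminus S_i|$. It then takes as $S_{i+1}$ a minimiser of $G$ among the supports $S$ that meet these requirements. The prescriptions, the number of steps and the tie-breaking are arbitrary.

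A greedy run is a 1-step search. Selection by blocks of $k$, forward–backward selection and best-improvement search with $k$ exchanges are $k$-step searches.

## 3. The instances

Both families have $b=h=1$ and $\gamma=\kappa$. The demand $Y$ is uniform on $\{\pm1/N,\pm2/N,\dots,\pm1\}$, and all features lie in $[-1,1]$. Definition 1.1 then holds with $q=0$, $\bar x=0$, $p=\frac12$ and $R=1$, so the instances are $\kappa$-regular. Adding a constant to all demands makes them positive without changing $G$.

### 3.1. The trap

Let $d$ be even and $1\le k\le d/2$. Let $\zeta$ be uniform among the vectors in $\{\pm1\}^d$ with sum zero. Put $\mu=1$ if $k=1$, and $\mu=1/\sqrt{8k}$ otherwise. Every $v\in\mathbb R^d$ with at most $k$ non-zero entries satisfies

$$\mathbb E|v^\top\zeta|\ge\mu\|v\|_1. \tag{4}$$

This is clear for $k=1$. In general, generate $\zeta$ from a uniform perfect matching by giving the two ends of each pair opposite random signs. Given the matching, $v^\top\zeta$ is a Rademacher sum with at most $k$ non-zero coefficients. By Szarek's inequality [13], its mean absolute value is at least their $\ell_2$ norm divided by $\sqrt2$, hence at least their $\ell_1$ norm divided by $\sqrt{2k}$. Each index in the support of $v$ is matched outside the support with probability at least $\frac12$. This gives (4).

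Choose an integer $m>1/\mu$, and put

$$N=\big\lceil2m\sqrt{4+\kappa d}\,\big\rceil,\qquad t=m/N,\qquad w=(\mu-1/m)\,t.$$

Then $t\le\frac14$ and $\kappa dt^2\le\frac14$. The samples are all pairs $(Y,\zeta)$. Call a sample *inner* if $|Y|\le t$ and *outer* otherwise. The inner samples have probability $t$, and

$$\mathbb E[|Y|;\text{inner}]=\tfrac12t^2(1+1/m),\qquad B:=\mathbb E[|Y|;\text{outer}]\ge\tfrac14.$$

There are two kinds of features.

- The $d$ *signals* are $X_j=\zeta_j$ on inner samples and $X_j=wY/B$ on outer samples.
- For every function $\varphi$ from the $2m$ inner demand values to $\{-1,-1+\frac1m,\dots,1\}$, there are $d$ identical *decoys*. They equal $\varphi(Y)$ on inner samples and $0$ on outer samples.

**Lemma 3.1** (the two values). *The set of signals has gain at least $\frac12\kappa dw^2$. Every set of decoys has gain at most $\frac12t^2(1+1/m)$.*

*Proof.* Give every signal the weight $\kappa w$, and take $c=0$. The order is $0$ on inner samples and $(\kappa dw^2/B)Y$ on outer samples. Since $\kappa dw^2\le B$, the saving is $\kappa dw^2$. The ridge cost is half of this.

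For the decoys, use (2) with $z=\operatorname{sgn}Y$ on outer samples and $z=0$ on inner samples. Then $g_j(z)=0$ for every decoy, and $a(z)=\mathbb E[|Y|;\text{inner}]$. □

A certificate orthogonal to the chosen columns is also the device behind the trap in [2]. The new point is that, without a tie, the decoys must imitate the signals at every stage of the search.

**Lemma 3.2** (exchange). *Suppose $|S|\le d$ and $S$ contains between $1$ and $k$ signals. These can be replaced by equally many decoys from outside $S$ so that $G$ strictly decreases.*

*Proof.* Every decoy has at least as many copies outside $S$ as there are signals in $S$. Take an optimal policy on $S$. Let $v$ be its vector of signal weights, and put $V=\|v\|_1$.

Suppose first that $V>0$. On inner samples the residual is $r(Y)-v^\top\zeta$ for some function $r$. By the symmetry of $\zeta$, by (4), and since $\mu\le1$,

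$$\mathbb E_\zeta|r-v^\top\zeta|\ge\max\{|r|,\mu V\}\ge(|r|-V)_++\mu V.$$

Choose $\varphi$ within $1/(2m)$ of the truncation of $r/V$ to $[-1,1]$. Then

$$|r-V\varphi|\le(|r|-V)_++\frac V{2m}.$$

Replace each signal $j\in S$ by an unused copy of $\varphi$ with weight $|v_j|$. The ridge cost does not change. The loss on outer samples increases by at most $Vw$, because each signal has $\mathbb E[|X_j|;\text{outer}]=w$. So the objective changes by at most

$$V\Big(w-\mu t+\frac t{2m}\Big)=-\frac{Vt}{2m}<0.$$

Now suppose that $V=0$, so that the signals can be dropped at no cost. If some decoy has non-zero weight, share that weight equally with an unused copy; this lowers the ridge cost. Otherwise $G(S)=G(\emptyset)$, and a small positive weight on an unused copy of $\varphi=\operatorname{sgn}$ lowers the objective. In both cases, fill the remaining places with arbitrary unused decoys. □

### 3.2. Cancelling systems

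A *system* consists of a budget $d$, fixed signs $\chi_1,\dots,\chi_D\in\{\pm1\}$, and a list of partitions of $\{1,\dots,D\}$ into cells. The *overlap* of a set $S$ is the average, over the list, of

$$\sum_{\text{cells }C}\min\big\{\#\{j\in S\cap C:\chi_j=1\},\ \#\{j\in S\cap C:\chi_j=-1\}\big\}.$$

We use two published theorems.

- *Feige* [14, Proposition 2.1.2]. Consider CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses.
- *Raz* [15]. If a two-prover one-round game has value at most $1-\theta$, where $\theta>0$, then its $r$-fold parallel repetition has value at most $(1-\theta')^r$. Here $\theta'>0$ depends only on $\theta$ and the number of possible answers.

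The next lemma is a label-cover argument of a standard kind. The idea of mixing real checks with independent questions comes from Feige and Kilian [16].

**Lemma 3.3** (cancellation is hard to detect). *For all fixed $\delta>0$ and $d_0$, it is NP-hard to distinguish the following two cases for systems with $d\ge d_0$.*

- *Yes: some set $T$ of size $d$ has $\sum_{j\in T\cap C}\chi_j=0$ for every cell $C$ of every partition.*
- *No: every set of size at most $d$ has overlap at most $\delta d$.*

*Proof.* Fix an integer $H\ge\max\{2,4/\delta\}$. Take a formula as in Feige's theorem with $M$ clauses. By taking disjoint copies we may assume $M\ge d_0$.

*The game.* Join a left clause to a right clause once for every variable they share, allowing the two clauses to be equal. This bipartite multigraph is 15-regular, so it splits into 15 perfect matchings. Form a list of permutations of the clauses that contains each of these matchings $M$ times and each cyclic shift $15(H-1)$ times. A uniform member $\pi$ of the list is one of the matchings with probability $1/H$, and a uniform shift otherwise.

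The verifier chooses $\pi$ and a uniform clause $u$, and sends $u$ and $\pi(u)$ to the two provers. Each prover answers with one of the seven assignments satisfying its clause. The verifier accepts if the answers agree on all shared variables.

Suppose two strategies fail on a fraction $\theta$ of the edges of the multigraph. Give each variable the value that the right prover assigns to it in a random clause containing it. In expectation, this assignment disagrees with the left prover on at most a fraction $3\theta$ of the clauses, and it satisfies all the others. So for a No formula the game has value at most $1-\varepsilon_0/(3H)$. Choose a constant $r$ for which the $r$-fold repetition has value at most $H^{-6}$.

The transition matrix of $u\mapsto\pi(u)$ is doubly stochastic and has norm at most $1/H$ on functions of mean zero. The same holds for its $r$th tensor power. From now on, $u$ is a uniform $r$-tuple of clauses and $\pi$ acts coordinatewise by $r$ independent members of the list. For sets $A,A'$ of tuples with densities $\nu,\nu'$, it follows that

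$$\Pr(u\in A,\ \pi(u)\in A')\le\nu\nu'+\frac{\nu+\nu'}{2H}. \tag{5}$$

*The system.* An index consists of a side, a tuple of clauses, and one of the $7^r$ answers for that tuple. Left indices have $\chi_j=1$ and right indices have $\chi_j=-1$. Put $d=2M^r$.

Each $\pi$ defines a partition as follows. For every $u$, group the left indices at $u$ and the right indices at $\pi(u)$ according to the values they give, coordinate by coordinate, to the shared variables. A left and a right index then lie in the same cell exactly when they form an accepted pair of answers. The system has polynomial size. A satisfying assignment selects one index for each side and tuple, and these indices form a set $T$ as required.

*Soundness.* Let the formula be a No instance, and let $|S|\le d$. Let $L$ and $L'$ be the numbers of elements of $S$ at the left tuple $u$ and at the right tuple $\pi(u)$. Then $\mathbb EL+\mathbb EL'\le2$. Let $O$ be the contribution to the overlap sum of the cells belonging to $(u,\pi(u))$. Since $O\le\min\{L,L'\}$,

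$$O\le H\,\mathbf 1\{O>0\}+(\min\{L,L'\}-H)_+.$$

Provers who answer with random elements of $S$ at their tuples show that $\Pr(O>0,\ L\le H^2,\ L'\le H^2)\le H^4\cdot H^{-6}$. Markov's inequality gives $\Pr(\max\{L,L'\}>H^2)\le2/H^2$. So the first term has mean at most $3/H$.

Put $\nu_i=\Pr(L\ge i)$ and $\nu_i'=\Pr(L'\ge i)$. Then $\sum_{i\ge1}(\nu_i+\nu_i')\le2$, and $\nu_i\le2/H$ for $i>H$. By (5), the second term has mean at most

$$\sum_{i>H}\Big(\nu_i\nu_i'+\frac{\nu_i+\nu_i'}{2H}\Big)\le\frac5H.$$

The overlap is therefore $M^r\,\mathbb EO\le4d/H\le\delta d$. □

### 3.3. The hard instance

Fix a rational $\kappa>0$. Write $\alpha=\alpha(\kappa)$ and $l=\alpha/(1-\alpha)$. By (1),

$$\kappa l^2=\alpha. \tag{6}$$

Fix a small rational $\delta>0$ and a rational $\Gamma$ within $\delta$ of $l+\frac32l^2$. In this subsection the constants in $O(\delta)$ depend only on $\kappa$. All other asymptotic notation refers to $d\to\infty$ with $\kappa$ and $\delta$ fixed, uniformly in the system and the support.

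Take a system from Lemma 3.3, and put

$$N=2d^3,\qquad\eta=\frac1{2\delta d}.$$

Let $\xi_1,\dots,\xi_{D+d}$ be 4-wise independent uniform signs on a uniform sample space of polynomial size [17]. After multiplying them by one further independent sign, we may assume that their law is invariant under negation.

A sample consists of three independent uniform choices: the demand $Y$, a partition from the list, and $\xi$. Number the cells of each partition by integers at most $D$, and let $C(j)$ be the number of the cell containing $j$. Define

$$\zeta_j=\chi_j\xi_{C(j)},\qquad X_j=(1-\delta)\zeta_j+\delta\varphi(Y),\qquad\varphi(y)=\begin{cases}2y,&|y|\le\frac12,\\-\nu\operatorname{sgn}y,&|y|>\frac12.\end{cases}$$

The rational number $\nu$ is determined by

$$\delta\,\mathbb E[\varphi(Y)\operatorname{sgn}Y]=\Gamma\eta. \tag{7}$$

Explicitly, $\nu=\frac12+\frac1N-2\Gamma\eta/\delta$. For large $d$ this lies in $[0,1]$, so $|X_j|\le1$.

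**Lemma 3.4** (the Yes case). *In the Yes case, $f^*\ge\frac12d\eta^2\big(l^2(1+\alpha)/\alpha-O(\delta)\big)$.*

*Proof.* Put weight $\eta$ on each element of $T$, and take $c=0$. The signs cancel, so the order is $\eta d\delta\,\varphi(Y)=\varphi(Y)/2$. This equals $Y$ when $|Y|\le\frac12$, and it has the opposite sign to $Y$ (or is zero) otherwise. No residual changes sign, so by (7) the saving is

$$\tfrac12\mathbb E[\varphi(Y)\operatorname{sgn}Y]=\frac{\Gamma\eta}{2\delta}=\Gamma d\eta^2.$$

The gain is thus at least $\frac12d\eta^2(2\Gamma-1/\kappa)$. Finally, $l=l^2(1-\alpha)/\alpha$ and (6) give $2l+3l^2-1/\kappa=l^2(1+\alpha)/\alpha$. □

**Lemma 3.5** (the No case). *In the No case, for sufficiently large $d$, $f^*\le\frac12d\eta^2\big(l^2(1+\alpha)+O(\delta)\big)$.*

*Proof.* Fix $S$ with $|S|\le d$. We construct a certificate for (2).

For each cell $C$ meeting $S$, multiply $\xi_C$ by a majority value of $\chi_j$ on $S\cap C$. Add these terms, and add enough of the unused signs $\xi_{D+1},\dots,\xi_{D+d}$ to make exactly $d$ terms. The resulting sum $Z$ is symmetric and independent of $Y$, with $\mathbb EZ^2=d$ and $\mathbb EZ^4\le3d^2$.

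Let $j\in S$. Given the partition, the mean of $Z\zeta_j$ is $1$ if $j$ has the majority sign in its cell, and $-1$ otherwise. So the numbers $e_j=\mathbb E[Z\zeta_j]$ satisfy

$$-1\le e_j\le1,\qquad\sum_{j\in S}(1-e_j)\le2\delta d. \tag{8}$$

Let $W$ be the truncation of $l\eta Z$ to $[-\frac12,\frac12]$. Since $\mathbb E(l\eta Z)^4=O(d^{-2})$,

$$\mathbb E[W\zeta_j]=l\eta e_j+O(d^{-2}),\qquad\mathbb EW^2=l^2d\eta^2+O(d^{-2}).$$

Given the sample, let $Y^\circ$ be uniform on the interval of length $1/N$ that extends from $Y$ towards zero. Then $Y^\circ$ is uniform on $[-1,1]$ and independent of the partition and of $\xi$. Put

$$z=\mathbb E[\operatorname{sgn}(Y^\circ-W)\mid\text{sample}].$$

Given the partition and $\xi$, the mean of $z$ is $-W$. As $W$ is symmetric, $z\in\mathcal Z$.

The signs of $Y^\circ$ and $Y^\circ-W$ differ exactly when $Y^\circ$ lies between $0$ and $W$. Hence

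$$a(z)=\mathbb E[(\operatorname{sgn}Y-z)Y]=\tfrac12\mathbb EW^2+O(1/N)=\tfrac12l^2d\eta^2+O(d^{-2}).$$

Also $z=\operatorname{sgn}Y$ when $|Y|>\frac12$, and $\varphi(Y)=2Y$ elsewhere. So (7) gives $\delta\,\mathbb E[z\varphi(Y)]=\Gamma\eta-2\delta a(z)$. Using $2\delta d\eta=1$, we obtain for $j\in S$

$$\frac{g_j(z)}\eta=\Gamma-\tfrac12l^2-(1-\delta)le_j+o(1)=l^2+l(1-e_j)+O(\delta)+o(1).$$

By (8), $\sum_{j\in S}g_j(z)^2\le d\eta^2(l^4+O(\delta)+o(1))$. For large $d$, (2) now gives

$$f(S)\le\tfrac12d\eta^2\big(l^2+\kappa l^4+O(\delta)\big),$$

and $\kappa l^4=\alpha l^2$ by (6). □

## 4. Results

**Theorem 4.1** (the greedy guarantee). *On every $\kappa$-regular instance, every greedy run satisfies*

$$f(S_{\rm gr})\ge\frac{f^*}{(2+\sqrt{\kappa d})^2}.$$

*Proof.* We may assume $f^*>0$. Write $f_{\rm gr}=f(S_{\rm gr})$ and $K=\kappa d$. Take an optimal policy $(\omega,c)$ with support $T$ and $|c|\le\Lambda=\|\omega\|_1$, as Lemma 2.2(3) permits. Put $\Pi=\|\omega\|_2^2/(2\gamma)$. Then $U(\omega,c)=f^*+\Pi$ and $\Lambda^2\le2\gamma d\,\Pi$.

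Some greedy step increases the gain by at most $f_{\rm gr}/d$. Let $A$ be the support just before that step. For each $j\in T$, let $z^j$ attain the minimum in (2) for $A\cup\{j\}$, using the same minimiser for all $j\in A$. The greedy rule gives $f(A\cup\{j\})\le f_{\rm gr}$, and all terms in (2) are non-negative. Therefore

$$a(z^j)\le f_{\rm gr},\qquad\frac\gamma2\sum_{j\in T\cap A}g_j(z^j)^2\le f_{\rm gr}.$$

For $j\notin A$, the vector $z^j$ is also feasible in (2) for $A$, so

$$\frac\gamma2g_j(z^j)^2\le f(A\cup\{j\})-f(A)\le\frac{f_{\rm gr}}d.$$

Together these give $\sum_{j\in T}g_j(z^j)^2\le4f_{\rm gr}/\gamma$.

Now apply Lemma 2.3, and bound the saving of the one-feature policy on $j$ by Lemma 2.1 with $z=z^j$. For every $\lambda>1$, the Cauchy–Schwarz inequality yields

$$f^*+\Pi-\frac{K\Pi}{\lambda-1}\ \le\ \lambda f_{\rm gr}+\sum_{j\in T}\omega_jg_j(z^j)\ \le\ \lambda f_{\rm gr}+\sqrt{8\Pi f_{\rm gr}}.$$

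Take $\lambda=1+K+\sqrt{2K}$ and $\theta=1-K/(\lambda-1)=\sqrt2/(\sqrt K+\sqrt2)$. Since $\sqrt{8\Pi f_{\rm gr}}\le\theta\Pi+2f_{\rm gr}/\theta$,

$$f^*\le(\lambda+2/\theta)f_{\rm gr}=(K+2\sqrt{2K}+3)f_{\rm gr}\le(2+\sqrt K)^2f_{\rm gr}.\qquad\square$$

**Theorem 4.2** (the matching trap). *Let $\kappa,\varepsilon>0$, let $d$ be even, and let $1\le k\le d/2$. There is a $\kappa$-regular instance with $b=h=1$ and $f^*>0$ on which every support $S$ visited by any $k$-step search satisfies*

$$\frac{f(S)}{f^*}\le\frac{1+\varepsilon}{\kappa d}\quad\text{if }k=1,\qquad\frac{f(S)}{f^*}\le\frac{8k(1+\varepsilon)}{\kappa d}\quad\text{if }k\ge2.$$

*Proof.* Use the instance of Section 3.1. Suppose $S_i$ consists of decoys. A candidate for $S_{i+1}$ then contains at most $k$ signals. If it contains any, Lemma 3.2 produces a strictly better support. That support has the same size, keeps the same prescribed subset, and has no more elements outside $S_i$, so it is also a candidate.

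By induction, the search visits only sets of decoys. Lemma 3.1 gives

$$\frac{f(S)}{f^*}\le\frac{1+1/m}{\kappa d\,(\mu-1/m)^2},$$

and it remains to take $m$ large. □

**Remark 4.3** (the size of the missed gain). By Theorems 4.1 and 4.2, the worst-case greedy ratio is $(1+o(1))/(\kappa d)$ as $\kappa d\to\infty$ with $d$ even. The gain that is missed is not negligible. For $k=1$ and $m\to\infty$, the bound of Lemma 3.1 on the gain of the signals tends to $\kappa d/(8(4+\kappa d))$, while $G(\emptyset)\to\frac12$. So for large $\kappa d$ the signals remove about a quarter of the cost or more.

**Theorem 4.4** (attaining the threshold). *For every fixed $\varepsilon>0$ there is a deterministic polynomial-time algorithm with the following property. On every $\kappa$-regular instance with rational data, it returns a support $S$ with $|S|\le d$ and*

$$f(S)\ge(\alpha(\kappa)-\varepsilon)f^*.$$

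*The algorithm does not need to know $\kappa$.*

*Proof.* Assume $\varepsilon<1$. Fix a rational $0<\delta\le\varepsilon/5$, and take $k$ and $\psi$ from Lemma 2.4. Choose $d_0$ so that every $d\ge d_0$ satisfies $k\sqrt d+1\le\delta d$ and $d\ge2/\delta^4$. If $d<d_0$, enumerate all supports. This takes polynomial time, because each value of $G$ is the value of a convex quadratic programme [18]. From now on let $d\ge d_0$.

*The relaxation.* The perspective relaxation of [1] has the value

$$\bar f=\max\Big\{U(\omega,c)-\frac Q{2\gamma}:\ Q=\sum_j\frac{\omega_j^2}{s_j},\ s\in[0,1]^D,\ \sum_js_j\le d\Big\}\ \ge\ f^*,$$

with the convention $0/0=0$. By concavity of $U$, multiplying $(\omega,c,s)$ by $\theta\in(0,1]$ leaves the objective at least $\theta$ times its former value. Hence every support satisfies

$$f(S)\le\max\{1,|S|/d\}\,\bar f. \tag{9}$$

In particular, $\bar f$ lies between $d/D$ times the gain of the full support and that gain itself. The latter can be computed exactly. If it is zero, return $\emptyset$. Otherwise the ellipsoid method [19] finds in polynomial time a feasible point of value at least $(1-\delta)\bar f$. Multiply this point by $1-2\delta$. With $\Pi=Q/(2\gamma)$, the new point satisfies

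$$\sum_js_j\le(1-2\delta)d,\qquad U(\omega,c)-\Pi\ge(1-3\delta)\bar f>0. \tag{10}$$

Note that $Q>0$, since $U(0,c)\le0$.

*The rounding.* Let $L$ be the least power of two with $L\ge D$. Let $\pi_j$ be the number

$$\min\{1,\ s_j+k|\omega_j|/\sqrt Q\}$$

rounded up to a multiple of $1/L$. The numbers $\pi_j$ are unaffected by the normalisation of Section 2.1. By Cauchy–Schwarz, $\|\omega\|_1\le\sqrt{Qd}$, so

$$\sum_j\pi_j\le(1-2\delta)d+k\sqrt d+1\le(1-\delta)d.$$

The values of a random polynomial of degree less than $k$ over the field with $L$ elements give $k$-wise independent variables $\xi_j\in\{0,1\}$ with means $\pi_j$ [17]. The algorithm lists all $L^k$ outcomes $S=\{j:\xi_j=1\}$ and returns the best one with $|S|\le d$.

*The expected gain.* Put $\tilde\omega_j=\omega_j\xi_j/\pi_j$, with $\tilde\omega_j=0$ if $\omega_j=0$. Then $\mathbb E_\xi\|\tilde\omega\|_2^2\le Q$.

For a sample $(x,y)$, put $u=\omega^\top x+c$ and $e=(\tilde\omega-\omega)^\top x$. The variable $e$ is centred and has variance at most $Q$. Its $j$th summand vanishes if $\pi_j=1$ or $\omega_j=0$. Otherwise that summand is bounded by $|\omega_j|/\pi_j\le\sqrt Q/k$. So Lemma 2.4 applies to $\pm e/\sqrt Q$.

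Let $t=\alpha((1+\delta)\kappa)$ and $l=t/(1-t)$. By (1), $(1+\delta)\kappa l^2=t$. Consider the policy $(t\tilde\omega,tc)$, which is supported on $S$. Convexity gives

$$\rho(y-tu-te)\le t\,\rho(y-u)+(1-t)\,\rho(y-le). \tag{11}$$

If $y=0$, then $e=0$. If $y\neq0$, Lemmas 2.2(1) and 2.4 give

$$\mathbb E_\xi\,\rho(y-le)-\rho(y)\le\beta l\sqrt Q\ \psi\Big(\frac{|y|}{l\sqrt Q}\Big).$$

By Lemma 2.2(2), the average of this excess over the samples is at most

$$2\beta p\,l^2Q\cdot\frac{1+\delta}4=(1+\delta)\kappa l^2\,\Pi=t\,\Pi.$$

The expected ridge cost of the policy is at most $t^2\Pi$. So (11) yields

$$\mathbb E_\xi f(S)\ge t\,U(\omega,c)-(1-t)t\,\Pi-t^2\Pi=t\big(U(\omega,c)-\Pi\big).$$

The function $\kappa\alpha(\kappa)=(1-\alpha(\kappa))^2$ is increasing, so $t\ge\alpha(\kappa)/(1+\delta)$. With (10), this gives $\mathbb E_\xi f(S)\ge(\alpha(\kappa)-4\delta)\bar f$.

*The budget.* We have $\mathbb E_\xi|S|\le(1-\delta)d$ and $\operatorname{Var}|S|\le d$. Hence $\Pr(|S|>d)\le1/(\delta^2d)<1$ and $\mathbb E_\xi|S|^2\le2d^2$. By (9) and Cauchy–Schwarz,

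$$\mathbb E_\xi\big[f(S);\,|S|>d\big]\le\frac{\sqrt2}{\delta\sqrt d}\,\bar f\le\delta\bar f.$$

Since $f\ge0$, some outcome with $|S|\le d$ has $f(S)\ge(\alpha(\kappa)-5\delta)\bar f$. If $\alpha(\kappa)\le\varepsilon$ the claim is trivial, and otherwise it follows from $\bar f\ge f^*$. □

**Theorem 4.5** (the threshold cannot be passed). *Fix a rational $\kappa>0$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm returns, on every $\kappa$-regular instance, a support with $|S|\le d$ and $f(S)\ge(\alpha(\kappa)+\varepsilon)f^*$. This remains true for instances with $b=h=1$, $\gamma=\kappa$, features in $[-1,1]$, and demand uniform on $\{\pm1/N,\dots,\pm1\}$.*

*Proof.* The instance of Section 3.3 has rational data and is built in polynomial time. The ratio of the bound in Lemma 3.5 to the bound in Lemma 3.4 is $\alpha(\kappa)+O(\delta)$. Choose $\delta$ so that this ratio is below $\alpha(\kappa)+\varepsilon$, and then choose $d_0$ in Lemma 3.3 large enough for Section 3.3.

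In the Yes case, an algorithm as in the statement would return a support whose gain exceeds the bound of Lemma 3.5 by a fixed positive multiple of $d\eta^2$. In the No case, every support obeys that bound. Computing the gain of the returned support would therefore decide the problem of Lemma 3.3. □

## 5. Open questions

1. *The exact greedy ratio.* For even $d$, the worst case lies between $(2+\sqrt{\kappa d})^{-2}$ and $\min\{1,1/(\kappa d)\}$. What is its value when $\kappa d$ is bounded?
2. *Searches that only evaluate $G$.* Theorem 4.2 covers searches that add a bounded number of features per step, whereas Theorem 4.4 reads the data through a convex programme. Can polynomially many evaluations of $G$ alone attain a ratio independent of $d$?
3. *The dependence on $\varepsilon$.* Can the ratio $\alpha(\kappa)-\varepsilon$ be attained in time polynomial in $1/\varepsilon$ as well as in the input size?

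## 6. Verification

The proofs have not been machine-checked, and none depends on a numerical computation. Unlike [2], we use strong duality, in Theorem 4.1. The bounds for the two families of instances use only explicit policies and the inequality "$\le$" in (2). Beyond textbook facts, the outside results used are those of Feige, Raz, Szarek and Daniels, each stated where it is applied, the standard construction of $k$-wise independent variables, and polynomial-time convex programming.
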